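\documentclass[a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}

\title{Queries versus Load in the Inference of Bounded-Degree Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
How many queries are needed to check the map of a network if no vertex may take part in more than $L$ of them? Let $G$ be a hidden, connected, unweighted graph with $n$ vertices and bounded degree. Kannan, Mathieu and Zhou showed that, with no limit on this \emph{load}, $n^{1+o(1)}$ queries suffice to verify $G$ with a distance oracle and to reconstruct $G$ with a shortest path oracle. For these two problems we determine the worst-case trade-off between queries and load. The smallest feasible load is $\tilde\Theta(\sqrt n)$. For every $L$ between $\sqrt n\,\mathrm{polylog}\,n$ and $n$, the randomized query complexity is $\min\{n^3/L^2,\,n^{3/2}\}$ up to a factor $n^{o(1)}$. Thus a near-linear number of queries forces a vertex of load $n^{1-o(1)}$, while raising the load from $n^{1/2+o(1)}$ to $n^{3/4}$ does not improve the exponent at all. The lower bound holds already for maximum degree~3. For reconstruction with a distance oracle we achieve load $n^{3/4+o(1)}$, which we do not know to be optimal.
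\end{abstract}

\section{Introduction}

Can the work of measuring a network be shared evenly among its nodes? A probe between two routers occupies both of them. Routers limit the rate at which they answer, and many probes converging on one host can be mistaken for an attack~\cite{DRFC}. Moreover, if a router handles one probe at a time, the busiest router dictates how long the measurements last. So the largest number of probes at one vertex matters, and not only their total.

The theory of graph inference has concentrated on the total. In the models of Beerliova et al.~\cite{Bee} and Erlebach et al.~\cite{Erl}, a query measures one vertex against all the others. Mathieu and Zhou~\cite{MZ13} charged for each pair separately, and reconstructed bounded-degree graphs from $\tilde O(n^{3/2})$ distance queries. Buraczewski and Gawrychowski~\cite{BuG} recently improved this to $n^{4/3+o(1)}$, and Bastide and Groenland~\cite{BaG} proved a lower bound of $\Omega(n\log n)$. Kannan, Mathieu and Zhou~\cite{KMZ} obtained $n^{1+o(1)}$ queries for verification, and for reconstruction when the oracle returns shortest paths. A two-round reconstruction algorithm, with no limit on the work of a vertex within a round, appears in~\cite{MZ21}.

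These upper bounds all rest on \emph{centers}, a few vertices that are queried against the entire graph. (The greedy algorithms of~\cite{KMZ} do not name centers, but they are analyzed by comparison with an algorithm that does.) We ask whether such hot spots are necessary, and what it costs to avoid them. To our knowledge this has not been studied.

\subsection{The Problem}

We use the model of~\cite{KMZ}. The hidden graph $G=(V,E)$ is connected, undirected and unweighted. Its $n$ vertices are known, and so is a bound $\Delta$ on its degrees, with $3\le\Delta\le n$. A query is a pair of vertices. A \emph{distance oracle} answers with their distance, and a \emph{shortest path oracle} with a shortest path of its choice between them. To \emph{verify} a given connected graph $\hat G$ on $V$ of maximum degree at most $\Delta$ is to decide whether $G=\hat G$. To \emph{reconstruct} $G$ is to output $E$.

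The \emph{load of a vertex} is the number of queries of which it is an endpoint. The \emph{load} of an execution, or of a set of pairs, is the largest load of a vertex. Our question is: {\bfseries\boldmath how many queries are needed when the load may not exceed $L$?}

One might expect that load $n^{o(1)}$ is possible, since the average load in~\cite{KMZ} is that small. Failing this, one might expect the number of queries to be inversely proportional to $L$. Neither is the case. The answer is governed by
\[
\Phi(L)=\min\left\{n^3/L^2,\ n^{3/2}\right\}.
\]

\begin{table}[t]
\centering
\caption{Results for graphs of bounded degree. The entries in the last column were known for $L=n$~\cite{KMZ}.}
\begin{tabular}{|l|l|l|}
\hline
\emph{Objective} & \emph{Smallest load} & \emph{Queries at feasible load $L$}\\
\hline
verification, either oracle & $\tilde\Theta(\sqrt n)$ & $\Phi(L)\cdot n^{\pm o(1)}$\\
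\hline
reconstruction, shortest paths & $\tilde\Theta(\sqrt n)$ & $\Phi(L)\cdot n^{\pm o(1)}$\\
\hline
reconstruction, distances & $\tilde\Omega(\sqrt n)$ to $n^{3/4+o(1)}$ & \\
\hline
\end{tabular}
\end{table}

\subsection{Our Results}

Throughout, $n$ is sufficiently large and
\[
\eps=(\log\Delta/\log n)^{1/3}.
\]
Thus $n^{O(\eps)}=n^{o(1)}$ whenever $\Delta=n^{o(1)}$. We have not optimized this factor, and for $L=n$ it is larger than the one in~\cite{KMZ}. In the statements, $C$ is a large absolute constant.

\subsubsection{Verification.}

\begin{theorem}\label{thm:verify}
Let $C\Delta^3\sqrt{n\log n}\le L\le n$. Verification with a distance oracle can be done deterministically and non-adaptively, with load at most $L$ and at most $n^{O(\eps)}\Phi(L)$ queries.
\end{theorem}

For $L$ near $\sqrt n$, we group the non-edges by the middle of a shortest path and query a maximal matching in each group (Section~\ref{sec:matching}). For large $L$, we design a random recursive decomposition in which no vertex is likely to be a center, and let each vertex follow its own independent copy of it. The main step is to show that every set of vertices has enough useful centers to choose from (Lemma~\ref{lem:many}).

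\subsubsection{Reconstruction.}

\begin{theorem}\label{thm:paths}
Let $C\Delta^4\sqrt n\log^{3/2}n\le L\le n$. There is a randomized algorithm that makes at most $n^{O(\eps)}\Phi(L)$ shortest path queries and, with probability at least $1-1/n$, outputs $E$ and has load at most $L$.
\end{theorem}

As in~\cite{KMZ}, we try to verify the graph found so far and learn an edge from each failure. The new difficulty is that the failing queries could pile up on one vertex. Choosing queries at random prevents this (Section~\ref{sec:paths}).

\begin{theorem}\label{thm:dist}
There is a randomized algorithm that reconstructs $G$ with a distance oracle and, with probability at least $1-1/n$, has load at most $n^{3/4+O(\eps)}$.
\end{theorem}

\subsubsection{Lower Bound.}

\begin{theorem}\label{thm:lower}
Consider a randomized, adaptive algorithm for verification or reconstruction, with either oracle, and let $1\le L\le n$. Suppose that on every input with $n$ vertices and maximum degree $3$, with probability at least $2/3$, it answers correctly using at most $Q$ queries and load at most $L$. Then
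\[
Q=\Omega\big(\Phi(L)/\log^{15}n\big)\qquad\text{and}\qquad L=\Omega\big(\sqrt n/\log^6 n\big).
\]
\end{theorem}

So every algorithm that uses $n^{1+o(1)}$ queries, including the greedy algorithms of~\cite{KMZ}, has load $n^{1-o(1)}$ on some input. Also, a fixed set of pairs of load $L$ splits greedily into at most $2L$ matchings. Hence, if each vertex takes part in at most one query per round, verifying a bounded-degree graph takes $\tilde\Theta(\sqrt n)$ rounds in the worst case.

The closest earlier lower bound that we know of is due to Bastide (see~\cite[Section~3.4]{BuG}): for certain sets $S$, reconstructing $G[S]$ from queries inside $S$ takes $\tilde\Omega(|S|^2)$ queries. In our setting every vertex can be queried, so we must control how useful each vertex of the construction is. We do this with an operation that makes a set of vertices essentially equidistant while adding few useful vertices. Applying it at two scales gives the exponent in $n^3/L^2$ (Section~\ref{sec:lower}).

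Theorem~\ref{thm:dist} does not match Theorem~\ref{thm:lower}. We leave open the smallest load for reconstruction with a distance oracle.

\section{Notation and Preliminaries}

In Sections 2 and 3, $H$ is a connected graph on $V$ of maximum degree at most $\Delta$, and $\delta=\delta_H$ is its metric. Let $B(w,r)=\{v:\delta(w,v)\le r\}$, which is empty for $r<0$. Radii are integers, and $|B(w,r)|\le2\Delta^r$. Note that $\Delta$ and $\log n$ are both $n^{O(\eps)}$. We use Chernoff's bound in this form: a sum $Z$ of independent variables in $[0,1]$ satisfies $\Pr[Z\ge x]\le2^{-x}$ for all $x\ge6\,\Ex Z$.

\begin{definition}
A pair $\{w,b\}$ \emph{excludes} the pair $\{a,b\}$ if $\delta(w,a)\le\delta(w,b)-2$. A \emph{certificate} for $H$ is a set of pairs such that every non-edge of $H$ is excluded by one of them.
\end{definition}

Every non-edge excludes itself (take $w=a$). Exclusion is the special case of the covering relation of~\cite{KMZ} in which the query shares an endpoint with the non-edge. The shared endpoint will matter in Section~\ref{sec:paths}.

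\begin{lemma}[cf.~\cite{KMZ}]\label{lem:exclude}
Let $H$ be a subgraph of $G$. If $\{w,b\}$ excludes $\{a,b\}$ in $H$, and $\{a,b\}$ is an edge of $G$, then $\delta_G(w,b)<\delta_H(w,b)$.
\end{lemma}

\begin{proof}
We have $\delta_G(w,b)\le\delta_H(w,a)+1<\delta_H(w,b)$.\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:verify}}

We construct two kinds of certificates. Below, $c_1$ and $c_2$ are absolute constants.

\begin{proposition}\label{prop:sqrt}
$H$ has a certificate of load at most $L_0=c_1\Delta^3\sqrt{n\ln n}$.
\end{proposition}

\begin{proposition}\label{prop:trade}
For every real $z\in[1,n^{1/4}]$, $H$ has a certificate of size at most $z^2n^{1+c_2\eps}$ and load at most $n^{1+c_2\eps}/z$.
\end{proposition}

\begin{corollary}\label{cor:cert}
For $L_0\le L\le n$, $H$ has a certificate of load at most $L$ and size at most $n^{O(\eps)}\Phi(L)$.
\end{corollary}

\begin{proof}
Let $z=n^{1+c_2\eps}/L$. Use Proposition~\ref{prop:trade} if $z\le n^{1/4}$. Otherwise use Proposition~\ref{prop:sqrt}, whose certificate has size at most $nL_0$. In both cases the size is at most $n^{1+O(\eps)}\min\{z^2,\sqrt n\}$.\qed
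\end{proof}

Theorem~\ref{thm:verify} follows. Query the edges of $\hat G$ and a certificate for $\hat G$ of load at most $L/2$, and accept if all the answers agree with $\hat G$. The edge queries check that $\hat G$ is a subgraph of $G$. By Lemma~\ref{lem:exclude}, the certificate then detects any further edge. The load is at most $\Delta+L/2\le L$.

\subsection{Proof of Proposition~\ref{prop:sqrt}}\label{sec:matching}

Let $s=\sqrt{n\ln n}$. Write each non-edge as an ordered pair $(a,b)$ in one arbitrary way, and let $h=\lfloor\delta(a,b)/2\rfloor-1\ge0$. Call it \emph{wide} if $B(a,h)$ or $B(b,h)$ has at least $s$ vertices, and \emph{narrow} otherwise.

Wide non-edges are handled by sampling, in the spirit of~\cite{MZ21}. Every $w\in B(a,h)$ has $\delta(w,b)\ge h+2$, so $\{w,b\}$ excludes $\{a,b\}$. The same holds with $a$ and $b$ exchanged. Take each pair of vertices independently with probability $3\ln n/s$. A given wide non-edge is missed with probability at most $n^{-3}$, and each vertex has expected load at most $3s$. So some outcome excludes all wide non-edges and has load at most $18s$.

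For a narrow non-edge $(a,b)$, fix a shortest path between $a$ and $b$. Let $x$ be its vertex at distance $h$ from $a$, and $y$ its vertex at distance $h$ from $b$. Then $\delta(x,y)\in\{2,3\}$. Call $(x,y,h)$ the \emph{type} of $(a,b)$. The non-edges of one type all have the same length $2h+\delta(x,y)$. They form a bipartite graph, because first endpoints are at distance $h$ from $x$ and second endpoints are farther. Add a maximal matching of each type to the certificate.

By maximality, the matching of the type of $(a,b)$ contains a pair $(a',b)$ or a pair $(a,b')$. In the first case, going through $x$ gives
\[
\delta(a',a)\le2h\le\delta(a',b)-2,
\]
so $\{a',b\}$ excludes $\{a,b\}$. The second case is symmetric.

Suppose that $v$ is a first endpoint in the type $(x,y,h)$. Then $x$ lies in the largest ball around $v$ with fewer than $s$ vertices, $h=\delta(v,x)$, and $y\in B(x,3)$. This leaves at most $2\Delta^3s$ types, and likewise for second endpoints. So the matchings add at most $4\Delta^3s$ to the load.\qed

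\subsection{Subroutine: Peeling}\label{sec:peel}

Set
\[
j=\lceil\eps^{-2}\rceil+2,\qquad \sigma=\Delta^j,\qquad \kappa=n^{2/(j-2)},\qquad \Gamma=(\kappa+2)^{1+\log n/\log\sigma}.
\]
Since $\Delta=n^{\eps^3}$, we have $\sigma=n^{O(\eps)}$, $\kappa+2=n^{O(\eps^2)}$ and $\log n/\log\sigma\le1/\eps$. Hence $\Gamma=n^{O(\eps)}$. Also $\sigma\ge9\Delta\ge27$.

For a nonempty set $T\subseteq V$ and any $w\in V$, define
\[
\rho(w)=\min\{r:|B(w,r)\cap T|>|T|/\sigma\},\qquad K(w)=B(w,\rho(w)-j)\cap T.
\]
We call $K(w)$ the \emph{core} of $w$. It consists of the vertices of $T$ that are unusually close to $w$. Both notions always refer to the current set $T$. From $B(x,r)\subseteq B(w,r+\delta(w,x))$ we get
\begin{equation}\label{eq:lip}
\rho(x)\ge\rho(w)-\delta(w,x).
\end{equation}

Algorithm~\ref{alg:peel} has a parameter $q\ge1$ and a randomized rule for choosing a center $w$. We require that
\begin{equation}\label{eq:rule}
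\Ex|K(w)|\ge|T|/q\qquad\text{whenever }|T|>q.
\end{equation}
It repeatedly cuts a ball out of $T$ and recurses on that ball together with one more layer. As in~\cite{KMZ}, a center may lie outside $T$. Cutting with an overlap goes back to Indyk's data structure for $\ell_\infty$~\cite{Ind}, and geometrically distributed radii to Linial and Saks~\cite{LS}. The random radius keeps each vertex in few recursive calls, a goal that~\cite{BuG} achieves by perturbing the centers.

\begin{algorithm}[t]
\caption{Peeling}\label{alg:peel}
\begin{algorithmic}[1]
\Procedure{Peel}{$T$}
  \While{$|T|>q$}
    \State choose a center $w$ by the given rule
    \State record $(w,b)$ for every $b\in T$
    \State choose $i\in\{2,\dots,j\}$ with probability proportional to $\kappa^i$
    \State $r\gets\rho(w)-i$
    \State \textsc{Peel}$(B(w,r+1)\cap T)$
    \State $T\gets T\setminus B(w,r)$
  \EndWhile
  \State record $(a,b)$ for all $a,b\in T$ \Comment{this $T$ is a \emph{final set}}
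\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:peel}
Assume~\eqref{eq:rule}, let $U\subseteq V$, and let $M=\Gamma q(2+\ln n)$. Then \textsc{Peel}$(U)$ terminates with probability $1$, and the following hold.
\begin{enumerate}
\item Every two vertices of $U$ lie in a common final set, or can be named $a,b$ so that some recorded pair $(w,b)$ has $\delta(w,a)\le\delta(w,b)-2$.
\item In expectation, a given vertex lies in the argument of at most $\Gamma$ calls.
\item In expectation, at most $M$ recorded pairs have a given second entry.
\end{enumerate}
\end{lemma}

\begin{proof}
Each iteration deletes the core $K(w)$ from $T$, since $i\le j$. So the sum of $|K(w)|/|T|$ over the iterations of one call is at most $\sum_{t\le n}1/t\le1+\ln n$. By~\eqref{eq:rule}, the expected number of iterations of a call is at most $q(1+\ln n)$. It is also at most $n^2$, because the loop runs only if $q<n$. Since $i\ge2$, a recursive call receives at most $|T|/\sigma$ vertices. Nonempty calls therefore have depth at most $\log n/\log\sigma$, and termination follows.

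For Part 1, use induction on $|U|$. If neither vertex is deleted in the top call, both lie in its final set. Otherwise consider the first iteration that deletes one of them, say $a$. If $\delta(w,b)\le r+1$, both are passed to the recursive call. If not, then $\delta(w,a)\le r\le\delta(w,b)-2$.

For Part 2, consider an iteration with $a\in T$. Condition on $w$, and let $e=\rho(w)-\delta(w,a)$. Then $a$ is deleted exactly when $i\le e$, and is passed to the recursive call exactly when $i\le e+1$. If $e\ge2$, then $\Pr[i=e+1]\le\kappa\Pr[i=e]$. If $e\le1$, then $\Pr[i=e+1]\le\kappa^{2-j}=n^{-2}$. Hence
\[
\Pr[a\text{ is passed}]\le(\kappa+1)\Pr[a\text{ is deleted}]+n^{-2}.
\]
A call deletes $a$ at most once. Summing over its iterations, it passes $a$ to at most $\kappa+2$ recursive calls in expectation. So the expected number of calls at depth $d$ that contain $a$ is at most $(\kappa+2)^d$, and the sum over all depths is at most $\Gamma$.

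For Part 3, a call containing $b$ records at most one pair $(\cdot,b)$ per iteration, and at most $q$ more for its final set. Now apply Part 2.\qed
\end{proof}

\subsection{Finding Many Centers}

The next lemma is the source of the trade-off. If we accept cores that are smaller by a factor $z^2$, then the total size of the acceptable cores is larger by a factor $z$.

\begin{lemma}\label{lem:many}
Let $z\ge1$ and $q=z^2\sigma^4$. Let $T\subseteq V$ have size $m\ge q$, and let $W=\{w\in V:|K(w)|\ge m/q\}$. Then
\[
\sum_{w\in W}|K(w)|\ge\frac{zm}{2\sigma}.
\]
\end{lemma}

\begin{proof}
Let $\theta=m/q\ge1$. Call a vertex of $T$ \emph{poor} if it lies in $K(w)$ for fewer than $z$ vertices $w\in W$, and let $P$ be the set of poor vertices. It suffices to show that $|T\setminus P|>m/(2\sigma)$. Suppose not. We will use the following consequence of the definitions twice:
\begin{quote}
$(*)$ A set of at least $\theta$ poor vertices is contained in $K(x)$ for fewer than $z$ vertices $x\in V$.
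\end{quote}
Call $(c,r)$ \emph{full} if $|B(c,r)\cap P|\ge\theta$. Full pairs exist, since $|P|\ge m/2$. Choose one that minimizes $\rho(c)+r$.

\smallskip
\emph{Step 1: a small ball contains many poor vertices.}
Let
\[
h=\max\{0,\lfloor(\rho(c)-r-j)/2\rfloor\}.
\]
We claim that $|B(c,h)|\le z$. This is clear if $h=0$. Otherwise, for $x\in B(c,h)$ and $a\in B(c,r)\cap P$, inequality~\eqref{eq:lip} gives
\[
\delta(x,a)\le h+r\le\rho(c)-h-j\le\rho(x)-j.
\]
So $B(c,r)\cap P\subseteq K(x)$ for all $x\in B(c,h)$, and the claim follows from $(*)$.

Consequently, $B'=B(c,h+j+1)$ has at most $2z\Delta^{j+1}\le z\sigma^2$ vertices. By the definition of $\rho$ and our supposition, $B(c,\rho(c))$ contains more than $m/(2\sigma)\ge z\sigma^2$ poor vertices. Hence $R=\rho(c)-h-j-1$ is positive, and each of these poor vertices is within distance $R$ of a vertex of $B'$. So for some $y\in B'$, the set $A=B(y,R)\cap P$ satisfies
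\begin{equation}\label{eq:A}
|A|>\frac{m}{2z\sigma^3}=\frac{z\sigma\theta}{2}\ge2z\Delta\theta.
\end{equation}
Since $2h\ge\rho(c)-r-j-1$, we also have
\begin{equation}\label{eq:R}
2R+j\le\rho(c)+r.
\end{equation}

\emph{Step 2: many cores contain $A$.}
Take a shortest path tree of $H$ rooted at $y$. Call a vertex \emph{big} if its subtree contains at least $\theta$ vertices of $A$. The root is big by~\eqref{eq:A}. If $x$ is big and has depth $d$, then $(x,R-d)$ is full. By minimality and~\eqref{eq:R},
\[
\rho(x)+R-d\ge\rho(c)+r\ge2R+j.
\]
Thus every $a\in A$ satisfies $\delta(x,a)\le d+R\le\rho(x)-j$, which means that $A\subseteq K(x)$. By $(*)$, there are fewer than $z$ big vertices.

Every vertex of $A$ is big, or lies in the subtree of a non-big child of a big vertex. Therefore $|A|\le z(1+\Delta\theta)\le2z\Delta\theta$. This contradicts~\eqref{eq:A}.\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:trade}}

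Let $q=z^2\sigma^4$. A \emph{run} is an execution of \textsc{Peel}$(V)$ on $H$ in which each center is uniform in the set $W$ of Lemma~\ref{lem:many}. This set is nonempty, and~\eqref{eq:rule} holds by its definition. Since $H$ is known, a run needs no queries.

Fix a vertex $v$. By Lemma~\ref{lem:many}, the expected number of pairs $(v,\cdot)$ recorded in one iteration is at most
\[
\frac{|T|}{|W|}\le\frac{2\sigma}{z}\cdot\frac1{|W|}\sum_{w\in W}|K(w)|=\frac{2\sigma}{z}\,\Ex|K(w)|.
\]
The cores deleted by one call are disjoint subsets of its argument. By Lemma~\ref{lem:peel}(2), the arguments of all calls have expected total size at most $\Gamma n$. Counting the final sets too, the expected number of pairs $(v,\cdot)$ in a run is at most
\[
M'=2\sigma\Gamma n/z+\Gamma q.
\]

This bound holds only in expectation, since the first center of a run is paired with every vertex. We therefore give each vertex $b$ its own $k=\lceil12\ln n\rceil$ runs, all independent. From each run of $b$ we keep only the pairs $(\cdot,b)$, and we keep nothing if there are more than $4M$ of them. Let $\mathcal C$ be the set of all kept pairs of distinct vertices. Then $|\mathcal C|\le4kMn\le z^2n^{1+O(\eps)}$.

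Consider a non-edge. By Lemma~\ref{lem:peel}(1), in every run its endpoints can be named $a,b$ so that a recorded pair $(w,b)$ excludes it. (For a final set, take $w=a$.) One of the two namings works with probability at least $1/2$, and we fix that naming. By Lemma~\ref{lem:peel}(3) and Markov's inequality, a run of $b$ is discarded with probability at most $1/4$. So $\mathcal C$ fails to exclude $\{a,b\}$ with probability at most $(3/4)^k\le n^{-3}$.

A vertex $v$ is the second entry of at most $4kM$ kept pairs. The events that $(v,b)$ is kept are independent for different $b$, and their probabilities sum to at most $kM'$. By Chernoff's bound, more than $6kM'$ of them occur with probability at most $n^{-3}$.

So with positive probability, $\mathcal C$ is a certificate of load at most $4kM+6kM'\le n^{O(\eps)}(z^2+n/z)$. As $z^2\le n/z$, this proves Proposition~\ref{prop:trade} and completes the proof of Theorem~\ref{thm:verify}.\qed

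\section{Proof of Theorem~\ref{thm:paths}}\label{sec:paths}

Let $L'=L/(60\Delta\ln n)$, which is at least $L_0$. By Corollary~\ref{cor:cert}, there is an integer $Q\le n^{O(\eps)}\Phi(L)$ such that every connected graph on $V$ of maximum degree at most $\Delta$ has a certificate of size at most $Q$ and load at most $L'$. Algorithm~\ref{alg:recon} maintains a connected spanning subgraph $X$ of $G$. It makes at most $n+9\Delta Q\ln n\le n^{O(\eps)}\Phi(L)$ queries.

\begin{algorithm}[t]
\caption{Reconstruction from Shortest Paths}\label{alg:recon}
\begin{algorithmic}[1]
\Procedure{Reconstruct}{$v_1,\dots,v_n$}
  \State query $\{v_i,v_{i+1}\}$ for all $i<n$, and let $X$ be the union of the returned paths
  \For{$\lceil8\Delta Q\ln n\rceil$ steps}
    \State $\mathcal C\gets$ a certificate for $X$ of size at most $Q$ and load at most $L'$
    \State choose $t$ uniformly in $\{1,\dots,Q\}$
    \If{$t\le|\mathcal C|$}
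      \State query the $t$-th pair of $\mathcal C$ and add the returned path to $X$
    \EndIf
  \EndFor
  \State \textbf{return} $X$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Suppose that $\nu$ edges of $G$ are missing from $X$ at the start of a step. Call a pair of $\mathcal C$ \emph{revealing} if its distance is smaller in $G$ than in $X$. The path returned for such a pair contains a missing edge. By Lemma~\ref{lem:exclude}, every missing edge shares an endpoint with a revealing pair. One pair shares an endpoint with at most $2\Delta$ edges, so there are at least $\nu/(2\Delta)$ revealing pairs.

The expected number of missing edges after the step is therefore at most $\nu(1-1/(2\Delta Q))$. At the end it is at most $n^2e^{-4\ln n}=n^{-2}$. So the output is wrong with probability at most $n^{-2}$.

Whatever happened before, a step involves a given vertex with probability at most $L'/Q$. The number of steps that involve it is thus dominated by a binomial variable of mean at most $9\Delta L'\ln n$. By Chernoff's bound, with probability at least $1-n^{-2}$, every vertex has load at most $2+54\Delta L'\ln n\le L$.\qed

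\section{Proof of Theorem~\ref{thm:dist}}

We now run \textsc{Peel} on the hidden graph $H=G$ and query every recorded pair. The answers to the pairs $(w,b)$ determine $\rho(w)$ and the sets $B(w,r)\cap T$. We cannot compute the set $W$ of Lemma~\ref{lem:many}, so we choose the center uniformly in $T$.

\subsection{Random Centers}

The following proof counts midpoints of shortest paths, a device also used in~\cite{MZ21}.

\begin{lemma}\label{lem:random}
A uniform center $w\in T$ satisfies~\eqref{eq:rule} with $q=\sigma^6\sqrt n$.
\end{lemma}

\begin{proof}
Let $m=|T|>q$ and $\theta=m/(\sigma^4\sqrt n)\ge1$. Call $u\in T$ \emph{weak} if $|K(u)|<\theta$. It suffices to show that more than $m/(2\sigma)$ vertices of $T$ are not weak. Suppose otherwise. For $x\in V$, let
\[
Z(x)=\{a\text{ weak}:2\delta(x,a)\le\rho(a)+1\}.
\]

Let $S$ consist of $\lfloor m/(4\sigma)\rfloor\ge m/(8\sigma)$ weak vertices with the smallest values of $\rho$. For each $u\in S$, the ball $B(u,\rho(u))$ contains at least $m/(4\sigma)$ weak vertices $a\notin S$. For these, $\delta(u,a)\le\rho(u)\le\rho(a)$. So both $u$ and $a$ lie in $Z(x)$, where $x$ is a middle vertex of a shortest path between them. Hence $\sum_x|Z(x)|^2\ge(m/(8\sigma))^2$, and some $x$ has
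\[
|Z(x)|\ge m/(8\sigma\sqrt n)=\sigma^3\theta/8.
\]

Assign each $a\in Z(x)\setminus B(x,j)$ to the vertex at distance $j$ from $x$ on a shortest path from $x$ to $a$. Among the vertices assigned to a given $y$, let $u$ maximize $\rho$. Every $a$ assigned to $y$ then satisfies
\[
\delta(u,a)\le\delta(u,y)+\delta(y,a)\le\rho(u)+1-2j\le\rho(u)-j,
\]
so $a\in K(u)$. As $u$ is weak, fewer than $\theta$ vertices are assigned to $y$. Therefore $|Z(x)|\le|B(x,j)|(1+\theta)\le4\sigma\theta$. This is a contradiction, since $\sigma^2>32$.\qed
\end{proof}

\subsection{Algorithm and Analysis}

Split $V$ into $\lceil n^{1/4}\rceil$ groups of size at most $\lceil n^{3/4}\rceil$. For every two groups, run \textsc{Peel} independently on their union, with the rule of Lemma~\ref{lem:random}. Within a run, query each recorded pair only once. Output the pairs found at distance~1. Every edge lies in some union, and the distances from its endpoints to any center differ by at most~1. By Lemma~\ref{lem:peel}(1) it lies in a final set, so it is found.

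Consider a run that contains $v$. An iteration with $v\in T$ records one pair $(\cdot,v)$, and with probability $1/|T|$ it records $|T|$ pairs $(v,\cdot)$. Final sets are symmetric. By Lemma~\ref{lem:peel}(3), the load of $v$ in this run has expectation at most $2M=n^{1/2+O(\eps)}$. It never exceeds $2\lceil n^{3/4}\rceil$. The vertex $v$ takes part in at most $n^{1/4}$ independent runs. Apply Chernoff's bound to its loads divided by $2\lceil n^{3/4}\rceil$. With probability at least $1-n^{-2}$, its total load is $O(n^{1/4}M+n^{3/4}\log n)=n^{3/4+O(\eps)}$. A union bound over $v$ finishes the proof.\qed

\section{Lower Bound}\label{sec:lower}

We prove Theorem~\ref{thm:lower}. The hard graph has many leaves, and the adversary may join two of them by an edge. We give each vertex a weight that measures how much it helps to detect that edge. A set of vertices of total weight about $z$ will be helpful, and all the others will have weight at most $2/z^2$. An algorithm must then put load about $n/z$ on a helpful vertex, or make about $nz^2$ queries.

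\subsection{Frames and Weights}

\begin{definition}
A \emph{frame} is a connected graph of maximum degree at most $3$ with a \emph{root} and $g\ge2$ \emph{gates} $x_1,\dots,x_g$, where $g$ is a power of two. The root and the gates have degree at most $2$, and all gates are at the same distance $R$ from the root. We call $R$ the \emph{height}. A gate $x_i$ is \emph{near} a vertex $w$ if $\delta(w,x_i)\le\max_k\delta(w,x_k)-2$. The \emph{weight} $\omega(w)$ is the fraction of gates that are near $w$.
\end{definition}

The degree conditions imply $R\ge\log_2g$.

\begin{lemma}\label{lem:path}
Let $w$ be an inner vertex of a path between $u$ and $v$ whose inner vertices have degree $2$ and are not gates. Then $\omega(w)\le\omega(u)+\omega(v)$.
\end{lemma}

\begin{proof}
There are $\alpha,\beta$ such that $\delta(w,x)=\min\{\alpha+\delta(u,x),\,\beta+\delta(v,x)\}$ for every gate $x$. So all gates are within distance
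\[
\mu=\min\{\alpha+\max_k\delta(u,x_k),\ \beta+\max_k\delta(v,x_k)\}
\]
of $w$. A gate that is near neither $u$ nor $v$ is at distance at least $\mu-1$ from $w$, so it is not near $w$.\qed
\end{proof}

\subsection{Flattening a Frame}

Cubic graphs can contain large equidistant sets (a result of \v{S}ir\'a\v{n}, see~\cite[Section~3.4]{CKT}). The obvious way to make the gates equidistant is to give each a binary tree and to join the trees pairwise. But then about $g^2$ tree vertices have large weight, because each is closer to the gates reached through its own half of the tree. We hide these differences behind a sequence of detours, each just one edge longer than the one before.

\begin{lemma}\label{lem:flat}
Every frame $F$ with $g$ gates and height $R$ is a subgraph of a frame $F'$ with $g$ new gates and a new root, such that:
\begin{enumerate}
\item There are $O(g^2R^2\log g)$ new vertices. They and the old root are within distance $O(R\log g)$ of the new root.
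\item Every vertex of $F$ has the same weight in $F'$ as in $F$.
\item The new vertices have weight at most $2/g$, except for $O(gR\log g)$ of them. The exceptions have weight at most $\omega^*+1/g$, where $\omega^*$ is the largest weight of a gate of $F$.
\item No new gate is near another new gate.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $o$ be the root of $F$, and set
\[
h=\log_2g,\qquad S=2(R+h+2),\qquad D=S(2h+1),\qquad P=D+S/2.
\]

\emph{Construction.}
A \emph{diamond} consists of two complete binary trees of depth $h$ glued along their $g$ leaves. These leaves are numbered $1,\dots,g$, and the two roots are the \emph{tips}. For each $i\le g$ we build a \emph{chain}. It starts at the new gate $x'_i$ and passes from tip to tip through diamonds $0,\dots,S-1$, each preceded by one edge. It ends with a path of length $S/2$.

The \emph{position} of a vertex in chain $i$ is its distance from $x'_i$ inside the chain. The leaves of diamond $s$ have position $p_s=s(2h+1)+h+1<D$, and the end of the chain has position $P$. We connect the chains in three ways.
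\begin{itemize}
\item \emph{Rungs.} For every $s$ and every two chains $i\ne k$, join leaf $k$ of diamond $s$ in chain $i$ to leaf $i$ of diamond $s$ in chain $k$ by a path of length $2D+s-2p_s$.
\item \emph{Links.} Join $x'_i$ to $x_i$ by a path of length $D$.
\item \emph{Top.} Make the ends of the chains the leaves of a complete binary tree, whose further levels get positions $P+1,\dots,P+h$. The new root $o'$ gets position $P+h+1$. It is adjacent to the root of this tree and to $o$.
\end{itemize}
All degrees are at most 3, and $o'$ and the new gates have degree 2. Part 1 holds because $S=O(R)$ and $D=O(R\log g)$.

\smallskip
\emph{Lower bounds on distances.}
Let $c(p)=|\{s:p_s<p\}|$ and
\[
\psi(p)=2D+c(p)-p.
\]
When $p$ increases by one, $\psi$ decreases by 0 or 1. Moreover $\psi(P)=P$ and $\psi(P+h+1)=D+R+1$. Fix $k$. On all vertices other than the inner vertices of rungs and links, define
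\[
\phi(w)=\begin{cases}
D+\delta_F(w,x_k)&\text{if }w\in F,\\
p&\text{if $w$ has position $p$ in chain $k$},\\
\psi(p)&\text{if $w$ has position $p$ in another chain or in the top.}
\end{cases}
\]
Then $\phi$ changes by at most 1 along each edge of $F$, of the chains and of the top, including the edge between $o'$ and $o$. Between the ends of a rung or a link, it changes by at most the length of that path:
\begin{itemize}
\item For a rung at diamond $s$ that touches chain $k$, the change is $\psi(p_s)-p_s=2D+s-2p_s$. For any other rung it is 0.
\item For link $k$, the two values are $0$ and $D$. For any other link, one value is $2D$ and the other lies in $[D,D+2R]\subseteq[D,2D]$.
\end{itemize}
Since $\phi(x'_k)=0$, it follows that $\delta(w,x'_k)\ge\phi(w)$, where $\delta$ is the metric of $F'$.

\smallskip
\emph{Upper bounds and weights.}
For $w\in F$, link $k$ gives equality: $\delta(w,x'_k)=D+\delta_F(w,x_k)$. This proves Part 2.

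Now let $w$ have position $p$, in the top or in a chain $i\ne k$. From $w$ we can move through increasing positions to $o'$, and go on through $o$ and $x_k$ to $x'_k$. This route has length $(P+h+2-p)+R+D=2D+S-p$. It equals $\psi(p)$ if $c(p)=S$, and $\psi(p)+1$ if $c(p)=S-1$. If $c(p)\le S-2$, then diamond $s=c(p)+1$ lies entirely ahead of $w$. We can move to its leaf $k$, cross the rung, and go back along chain $k$. This route has length $2D+s-p=\psi(p)+1$. In all cases,
\[
\psi(p)\le\delta(w,x'_k)\le\psi(p)+1.
\]

In the top we have $c(p)=S$, so each vertex there is equidistant from all new gates and has weight 0. In particular $F'$ is a frame. For $w$ in chain $i$ we also have $\delta(w,x'_i)\le p\le P\le\psi(p)$. So no gate other than $x'_i$ is near $w$. This proves Part 4, and shows that chain vertices have weight at most $1/g$. Part 3 now follows from Lemma~\ref{lem:path}. The exceptions are the inner vertices of the links.\qed
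\end{proof}

To \emph{extend} a frame by a rooted tree whose leaves all have the same depth, we join each gate by an edge to the root of its own copy of the tree. The leaves of the copies become the gates.

\begin{lemma}\label{lem:extend}
When the frame $F'$ of Lemma~\ref{lem:flat} is extended, its vertices keep their weights, and the new vertices have weight at most $1/g$.
\end{lemma}

\begin{proof}
Let $e$ be the distance from a gate of $F'$ to the leaves below it. A vertex $w\in F'$ is at distance $\delta(w,x'_k)+e$ from all leaves below $x'_k$, so its weight is unchanged. Let $w$ lie at distance $t$ below $x'_i$. It is within distance $t+e$ of the leaves below $x'_i$. For $k\ne i$, it is at distance $t+e+\delta(x'_i,x'_k)$ from the leaves below $x'_k$. By Lemma~\ref{lem:flat}(4), the latter are not near $w$.\qed
\end{proof}

\subsection{The Hard Graph}

Let $z\ge2$ and $N$ be powers of two with $z^2\le N\le n$. We build $\hat G$ in five steps.
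\begin{enumerate}
\item Take a complete binary tree whose $z$ leaves are the gates, and apply Lemma~\ref{lem:flat}. The result has $O(z^2\log^3n)$ vertices, and all but $O(z\log^2n)$ have weight at most $2/z$. So the total weight is $O(z\log^3n)$.
\item Extend by a complete binary tree with $z$ leaves. This adds $O(z^2)$ vertices of weight at most $1/z$, among them $z^2$ gates. The height is now $O(\log^2n)$.
\item Apply Lemma~\ref{lem:flat} again. This adds $O(z^2\log^3n)$ exceptional vertices of weight at most $2/z$, and $O(z^4\log^5n)$ vertices of weight at most $2/z^2$.
\item Extend by a complete binary tree with $N/z^2$ leaves, each prolonged by a path of $\Lambda$ further vertices, called a \emph{leg}. Here $\Lambda=O(\log^3n)$ is the diameter of the \emph{body}, that is, of the resulting graph without its legs. The new vertices have weight at most $1/z^2$. The gates are now the $N$ ends of the legs.
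\item Attach a path to the root so that there are exactly $n$ vertices. The vertices of this path have weight 0.
\end{enumerate}
The first four steps use $O(z^4\log^5n+N\log^3n)$ vertices. So we may fix $N=\Theta(n/\log^3n)$ and allow any $z\le c_3(n/\log^5n)^{1/4}$, for a small constant $c_3>0$.

Let $Y$ consist of the vertices from Steps 1 and 2 and the exceptional vertices from Step 3. Later steps do not change weights, so
\begin{equation}\label{eq:weights}
\sum_{u\in Y}\omega(u)=O(z\log^3n),\qquad\text{and}\qquad\omega(u)\le2/z^2\quad\text{for }u\notin Y.
\end{equation}
For two gates $a,b$, let $\hat G+ab$ be $\hat G$ with the edge $\{a,b\}$ added. All these graphs have maximum degree 3. A query \emph{detects} $\{a,b\}$ if its distance is different in $\hat G$ and in $\hat G+ab$.

\begin{lemma}\label{lem:detect}
A query $\{u,v\}$ detects at most $N(\omega(u)+\omega(v))$ pairs of gates.
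\end{lemma}

\begin{proof}
Let $\delta$ be the metric of $\hat G$. The gates of a detected pair can be named so that
\begin{equation}\label{eq:detect}
\delta(u,a)+1+\delta(b,v)<\delta(u,v).
\end{equation}
Let $t(\cdot)$ denote the distance to the body, so that $\delta(u,v)\le t(u)+t(v)+\Lambda$. If $u$ is not on the leg of $a$, then $\delta(u,a)\ge t(u)+\Lambda$, and similarly for $v$ and $b$. Hence~\eqref{eq:detect} forces $v$ to be on the leg of $b$, or $u$ to be on the leg of $a$.

In the first case $v$ determines $b$. Moreover $\delta(u,a)+1<\delta(u,v)-\delta(b,v)\le\delta(u,b)$, so $a$ is near $u$. This leaves at most $N\omega(u)$ pairs. The second case is symmetric.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Make the algorithm halt without an answer whenever it is about to exceed $Q$ queries or load $L$. We may then assume that $Q\le nL/2$. For verification, the given graph is $\hat G$. For the shortest path oracle, fix the answers for $\hat G$, and let the oracle for $\hat G+ab$ give the same answer to every query that does not detect $\{a,b\}$.

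Run the algorithm on the hidden graphs $\hat G$ and $\hat G+ab$ with the same random bits. With probability at least $1/3$ both executions are correct. Their outputs then differ, so the execution on $\hat G$ contains a query that detects $\{a,b\}$. Let $\ell(u)$ be the load of $u$ in the execution on $\hat G$. Sum over all $\binom N2$ pairs of gates and divide by $N$. Lemma~\ref{lem:detect} and~\eqref{eq:weights} give
\begin{equation}\label{eq:main}
\frac{N-1}{6}\ \le\ \Ex\sum_u\ell(u)\,\omega(u)\ \le\ O(Lz\log^3n)+\frac{4Q}{z^2}.
\end{equation}

Let
\[
z^*=c_4\min\left\{\frac{n}{L\log^6n},\ \Big(\frac{n}{\log^5n}\Big)^{1/4}\right\}.
\]
Here $c_4\le c_3$ is a constant so small that the first term on the right of~\eqref{eq:main} is at most $(N-1)/12$ whenever $z\le z^*$. If $z^*\ge2$, choose a power of two $z\in(z^*/2,z^*]$. Then~\eqref{eq:main} gives $Q=\Omega(N(z^*)^2)$. If $z^*<2$, take $z=2$. The first inequality of~\eqref{eq:main} and $\omega\le1$ give $Q\ge(N-1)/12$, which is again $\Omega(N(z^*)^2)$. In both cases,
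\[
Q=\Omega\left(\min\left\{\frac{n^3}{L^2\log^{15}n},\ \frac{n^{3/2}}{\log^{11/2}n}\right\}\right).
\]
This proves the bound on $Q$. Together with $Q\le nL/2$, it gives $L=\Omega(\sqrt n/\log^{6}n)$.\qed

\end{document}
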